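\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bN{\mathbb{N}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cD{\mathcal{D}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sG{\mathsf{G}}
\def\sK{\mathsf{K}}
\def\sV{\mathsf{V}}
\def\dd{\mathrm{d}}
\def\e{\mathrm{e}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Concentration at every rate of synchronization]{Concentration inequalities for random dynamical systems on bounded spaces, at every rate of synchronization}
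\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study separately Lipschitz observables of $n$ steps of a random dynamical system, generated by a bounded family of i.i.d.\ maps of a bounded separable metric space. Salcedo bounded their deviations in terms of $\lambda_n$, the largest expected distance accumulated by two orbits up to time $n$. We show that, for deviations of probability $\e^{-p}$, one can replace $\lambda_n$ by a sum of Maxwell--Woodroofe type which is $O(\sqrt{\lambda_n})$ and involves only the times up to $n/p$. For every prescribed uniform rate of synchronization, some system attains this bound up to universal constants, for all $1\le p\le n$. On a compact space, synchronization in probability, without any rate, gives exponential large deviation bounds. We also prove a version with the Euclidean norm of the Lipschitz constants, which is uniform in $n$ under weak contraction on average. It rests on the fact that, for Markov chains on bounded separable spaces, first moment bounds and Gaussian bounds are equivalent when both are uniform over initial laws.
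\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A concentration inequality controls, at a finite time, the fluctuations of every observable that depends in a Lipschitz way on each point of an orbit. In deterministic dynamics such inequalities go back to Collet, Mart\'inez and Schmitt \cite{CMS}, and Chazottes and Gou\"ezel \cite{CG} proved them for Young towers. For Markov chains and iterated random maps, the usual method is to couple two trajectories and add up their expected distances. This leads to Gaussian bounds under contraction or summability assumptions; see Marton \cite{Mar}, Rio \cite{Rio}, Djellout, Guillin and Wu \cite[Theorem 2.11 and Proposition 3.1]{DGW}, and \cite{CR,DF,KR}. A recent result of this kind, for chains with infinite memory, is due to Alquier and Doukhan \cite{AD}.

More is known for the discrete metric. Paulin \cite{Pau} obtained a variance proxy linear in the total variation mixing time. Dedecker and Gou\"ezel \cite{DG} showed that Gaussian concentration of a stationary irreducible aperiodic chain is equivalent to geometric ergodicity. For finite alphabets, Chazottes, Collet and Redig \cite{CCR} characterized it by a coupling inequality of Marton type. Random dynamical systems, however, often do not mix in total variation at all.

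Our starting point is the main theorem of Salcedo \cite{Sal}, recalled in \eqref{eq:Sal} below. It applies to any random dynamical system on a bounded space, and its variance proxy is quadratic in the distance $\lambda_n$ accumulated by two orbits. We improve it in three ways. First, $\lambda_n$ is replaced by a weighted sum which is $O(\sqrt{\lambda_n})$, and which stays bounded even if $\lambda_n$ grows like $n^{1/2-\varepsilon}$. Second, deviations of probability $\e^{-p}$ are controlled by the first $n/p$ steps of the dynamics alone. Together, these give the correct order of the worst-case deviations for every uniform rate of synchronization. Third, the largest Lipschitz constant is replaced by their quadratic mean, at the cost of an additional term which is also $O(\sqrt{\lambda_n})$.

Our weighted sum is modeled on the condition of Maxwell and Woodroofe \cite{MW}. Peligrad and Utev \cite{PU} and Peligrad, Utev and Wu \cite{PUW} used dyadic induction to prove maximal and exponential inequalities under such conditions, for partial sums of stationary sequences. We adapt that induction to nonlinear observables. We also use the stopping time argument of John and Nirenberg \cite{JN,Gar}, and a dual form of Marton's sequential coupling \cite{Mar}. No contraction, non-expansion, irreducibility or finite dimension is assumed in the main results.

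The setting is fixed in Section~\ref{sec:RDS}, and the main results are stated in Section~\ref{sec:main}. In Section~\ref{sec:conc} we prove two theorems on general Markov chains and deduce the upper bounds. Section~\ref{sec:appl} contains applications. Section~\ref{sec:ex} treats two classes of examples, the first of which gives the lower bound. Elementary estimates are collected in the Appendix.

\subsection{Random dynamical systems}\label{sec:RDS}

Let $(M,d)$ be a separable metric space of diameter $D\in(0,\infty)$. Let $(C_\varrho,\varrho)$ be a separable metric space of continuous maps $M\to M$, in which convergence implies pointwise convergence. These conditions ensure that $(f,x)\mapsto f(x)$ is Borel. Let $\nu\in\prob(C_\varrho)$, and assume that its support $\cG$ has finite diameter $|\cG|_\varrho$. We keep these assumptions for every \emph{random dynamical system (RDS)} in the paper.

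Given independent maps $F_1,F_2,\dots$ with law $\nu$, the \emph{fiber chain} and the \emph{skew chain} issued from $x\in M$ are
\[
X_k^x=F_k\circ\cdots\circ F_1(x),\qquad Y_k^x=(F_{k+1},X_k^x),\qquad k\ge0.
\]
A measure $\eta\in\prob(M)$ is \emph{stationary} if it is invariant for the fiber chain. We measure synchronization by $\delta_k(x,y)=\bE[d(X_k^x,X_k^y)]$, and by
\[
\lambda_n=\sup_{x,y\in M}\sum_{k=0}^n\delta_k(x,y),\qquad
\kappa_n=\sup_{x,y\in M}\Big(\sum_{k=0}^n\delta_k(x,y)^2\Big)^{1/2}.
\]

\subsubsection{Notations}
For a metric space $(S,\rho)$ and $\gamma=(\gamma_0,\dots,\gamma_n)\in[0,\infty)^{n+1}$, let $\Lip(\gamma)$ be the set of $\varphi\colon S^{n+1}\to\bR$ such that
\[
|\varphi(z_0,\dots,z_n)-\varphi(w_0,\dots,w_n)|\le\sum_{k=0}^n\gamma_k\,\rho(z_k,w_k).
\]
For an RDS we take $S=\cG\times M$ and $\rho=\varrho+d$, and we write
\[
W^x_\varphi=\varphi(Y_0^x,\dots,Y_n^x)-\bE[\varphi(Y_0^x,\dots,Y_n^x)].
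\]
We set $\|\gamma\|_\infty=\max_k\gamma_k$, $\|\gamma\|_2^2=\sum_k\gamma_k^2$ and $a\wedge b=\min\{a,b\}$.

\subsection{Main results}\label{sec:main}

In this notation, \cite[Theorem A]{Sal} states that, for $n\ge1$ and $\varphi\in\Lip(\gamma)$,
\begin{equation}\label{eq:Sal}
\bP(W^x_\varphi>t)\le\exp\Big(-\frac{t^2}{12\,n\,\|\gamma\|_\infty^2\,(|\cG|_\varrho+\lambda_n)^2}\Big).
\end{equation}
Our first result uses the same data $(\lambda_k)$, through the nondecreasing sequences
\[
\Lambda_n=\sum_{j\ge0}2^{-(j+1)/2}\,\lambda_{(2^j-1)\wedge n},\qquad
b_n=|\cG|_\varrho+D+\Lambda_n .
\]

\begin{theoremA}\label{thm:A}
Consider an RDS as in Section~\ref{sec:RDS}. Let $n\ge0$, let $\gamma\in[0,\infty)^{n+1}$ be nonzero, and let $\varphi\in\Lip(\gamma)$ and $x\in M$. For every $t>0$,
\begin{equation}\label{eq:A1}
\bP(W^x_\varphi>t)\le\exp\Big(-\frac{2t^2}{(n+1)\,\|\gamma\|_\infty^2\,b_n^2}\Big),
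\end{equation}
and for every integer $p\ge1$,
\begin{equation}\label{eq:A2}
\bP\Big(W^x_\varphi>2\,b_{\lfloor n/p\rfloor}\,\|\gamma\|_\infty\sqrt{p(n+1)}\Big)\le\e^{-p}.
\end{equation}
\end{theoremA}

By Lemma~\ref{lem:elem}, $\Lambda_n\le\min\{(1+\sqrt2)\lambda_n,\,5\sqrt{D\lambda_n}\}$. Since $D\le\lambda_n$ and $(2+\sqrt2)^2<12$, inequality \eqref{eq:A1} implies \eqref{eq:Sal}, including its numerical constant. The constant in \eqref{eq:Sal} is bounded only if $\lambda_n$ is bounded, whereas $b_n$ is bounded exactly when $\sum_{k\ge1}k^{-3/2}\lambda_k<\infty$. Inequality \eqref{eq:A2} gives exponential large deviation bounds as soon as $\lambda_n=o(n)$; see Section~\ref{sec:slow}.

To treat unequal Lipschitz constants, define for $\eta\in\prob(M)$
\[
\Lambda_n(\eta)=\sum_{j\ge0}2^{-(j+1)/2}\Big\|\sum_{k=0}^{(2^j-1)\wedge n}\delta_k\Big\|_{L^2(\eta\otimes\eta)} .
\]

\begin{theoremA}\label{thm:B}
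Let $\Lambda_n^*$ denote either $\sup_{\eta\in\prob(M)}\Lambda_n(\eta)$, or $\Lambda_n(\eta)$ for a stationary measure $\eta$, if there is one. Set
\[
\sigma_n=|\cG|_\varrho+\kappa_n+\Lambda_n^* .
\]
Under the assumptions of Theorem~\ref{thm:A}, for every $t>0$ and every integer $p\ge1$,
\begin{equation}\label{eq:B}
\bP(W^x_\varphi>t)\le\exp\Big(-\frac{t^2}{1500\,\sigma_n^2\,\|\gamma\|_2^2}\Big),
\qquad
\bP\Big(W^x_\varphi>44\,\sigma_{\lfloor n/p\rfloor}\|\gamma\|_2\sqrt p\Big)\le\e^{-p}.
\end{equation}
\end{theoremA}

The numerical constants have not been optimized. Lemma~\ref{lem:elem} shows that, with either choice of $\Lambda_n^*$,
\begin{equation}\label{eq:sigma}
\sigma_n\le|\cG|_\varrho+\min\Big\{6\sqrt{D\lambda_n},\ 4\kappa_n\sqrt{2+\log_2(n+1)}\Big\}.
\end{equation}

Suppose now that $\sup_{x,y}\delta_k(x,y)\le a_k$ for a nonincreasing sequence $(a_k)_{k\ge0}$. The same lemma gives
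\begin{equation}\label{eq:H}
\max\{b_n,\sigma_n\}\le|\cG|_\varrho+4H_n,\qquad\text{where}\quad H_n=\sum_{k=0}^n\frac{a_k}{\sqrt{k+1}} .
\end{equation}
Thus, if $|\cG|_\varrho\le D$ and $\|\gamma\|_\infty\le1$, deviations of probability $\e^{-p}$ are at most of order $H_{\lfloor n/p\rfloor}\sqrt{pn}$. In the class of systems with a given rate $(a_k)$, this order cannot be improved.

\begin{theoremA}\label{thm:C}
There is a universal constant $C$ with the following property. Let $(a_k)_{k\ge0}$ be positive and nonincreasing, with limit $0$. Then there is an RDS generated by two maps of a compact metric space, with $|\cG|_\varrho=D=a_0$ and $\sup_{x,y}\delta_k(x,y)=a_k$ for all $k$, such that for all integers $1\le p\le n$ some $\varphi\in\Lip(1,\dots,1)$ of $n+1$ variables satisfies
\[
\bP\Big(W^x_\varphi\ge\tfrac1{120}\,H_{\lfloor n/p\rfloor}\sqrt{pn}\Big)\ge\e^{-Cp}\qquad\text{for every }x\in M.
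\]
\end{theoremA}

\section{Concentration inequalities}\label{sec:conc}

In this section $(Z_k)_{k\ge0}$ is a Markov chain with Borel kernel $P$ on a separable metric space $(S,\rho)$ of diameter $\Delta\in(0,\infty)$. We write $\bP_\mu$, $\bE_\mu$ and $\sd_\mu$ for probability, expectation and standard deviation when $Z_0$ has law $\mu$, and $\bP_z$, $\bE_z$ when $Z_0=z$. A function $\varphi$ of $n+1$ variables is identified with $\varphi(Z_0,\dots,Z_n)$.

For a bounded random variable $W$, let $\tau(W)$ be the least $\tau\ge0$ such that $\bE\,\e^{\theta(W-\bE W)}\le\e^{\theta^2\tau^2/2}$ for all $\theta\in\bR$. By H\"older's inequality $\tau$ is a seminorm. It dominates the standard deviation, and by Hoeffding's lemma it is at most half the oscillation of $W$. Define
\[
\sK(\gamma)=\sup|\bE_\mu\varphi-\bE_{\mu'}\varphi|,\qquad
\sB(\gamma)=\sup\bE_\mu|\varphi-\bE_{\mu'}\varphi|,\qquad
\sG(\gamma)=\sup\tau_\mu(\varphi),
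\]
with suprema over $\varphi\in\Lip(\gamma)$ and $\mu,\mu'\in\prob(S)$. These are homogeneous of degree one in $\gamma$. Let $\sK_n$, $\sB_n$, $\sG_n$ be their suprema over $\gamma\in[0,\infty)^{n+1}$ with $\|\gamma\|_2\le1$. For $\pi\in\prob(S)$, let $\sV_n(\pi)$ be the supremum of $\sd_\pi(\varphi)$ over the same $\gamma$ and $\varphi$. All four sequences are finite and nondecreasing. The observables $\rho(Z_0,z)$ show that
\[
\Delta\le\sK_n\le\sB_n .
\]

The first theorem determines the best Gaussian constant that is uniform over initial laws, up to a universal factor.

\begin{theorem}\label{thm:1}
For every $n\ge0$ and every $\pi\in\prob(S)$,
\[
\tfrac13\sB_n\le\sG_n\le8\sB_n,\qquad
\max\{\tfrac12\sK_n,\sV_n(\pi)\}\le\sG_n\le16\sK_n+8\sV_n(\pi).
\]
Moreover, for $\gamma\in[0,\infty)^{n+1}$, $\varphi\in\Lip(\gamma)$, $\mu,\mu'\in\prob(S)$ and every integer $p\ge1$,
\begin{equation}\label{eq:local}
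\bP_\mu\Big(\varphi-\bE_{\mu'}\varphi>13\,\sB_{\lfloor n/p\rfloor}\|\gamma\|_2\sqrt p\Big)\le\e^{-p}.
\end{equation}
\end{theorem}

The second theorem gives estimates in terms of couplings. Suppose that for each $(z,w)\in S^2$ we are given a coupling $(Z,Z')$ of $\bP_z$ and $\bP_w$, and that the functions
\[
u_k(z,w)=\bE[\rho(Z_k,Z_k')]
\]
are Borel. Then
\begin{equation}\label{eq:Ku}
\sK(\gamma)\le\sup_{z,w}\sum_{k=0}^n\gamma_k\,u_k(z,w).
\end{equation}
For fixed $n$, put $U_j=\sum_{k=1}^{2^j\wedge n}u_k$ and
\[
\Theta_n=\sum_{j\ge0}2^{-(j+1)/2}\sup U_j,\qquad
\Theta_n(\pi)=\sum_{j\ge0}2^{-(j+1)/2}\|U_j\|_{L^2(\pi\otimes\pi)} .
\]

\begin{theorem}\label{thm:2}
Let $n\ge0$.
\begin{enumerate}
\item[(a)] For every $\gamma\in[0,\infty)^{n+1}$, we have $\sG(\gamma)\le\frac12(\Delta+\Theta_n)\|\gamma\|_\infty\sqrt{n+1}$.
\item[(b)] Let $\Theta_n^*$ be either $\sup_{\pi\in\prob(S)}\Theta_n(\pi)$, or $\Theta_n(\pi)$ for a $P$-invariant $\pi$. Then $\sB_n\le2\sK_n+\frac12\Delta+\Theta_n^*$.
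\end{enumerate}
\end{theorem}

\subsection{Auxiliary results}

For an integer interval $I\subset\{0,\dots,n\}$, let $\gamma_I=(\gamma_k)_{k\in I}$. We shall often use the following fact. If some variables of a separately Lipschitz function are frozen, it keeps its constants in the other variables, and so do averages, suprema and infima of the resulting functions.

The following quantity compares an exponential moment and a mean taken under \emph{different} initial laws:
\[
\sA(\gamma)=\sup\big\{\log\bE_\mu\e^{\varphi}-\bE_{\mu'}\varphi\ :\ \varphi\in\Lip(\gamma),\ \mu,\mu'\in\prob(S)\big\}.
\]

\begin{lemma}\label{lem:sub}
For every partition $\cD$ of $\{0,\dots,n\}$ into intervals, $\sA(\gamma)\le\sum_{I\in\cD}\sA(\gamma_I)$. Consequently, for $\varphi\in\Lip(\gamma)$, $\mu,\mu'\in\prob(S)$ and $p>0$,
\begin{equation}\label{eq:blocks}
\bP_\mu\bigg(\varphi-\bE_{\mu'}\varphi>\sum_{I\in\cD}\sK(\gamma_I)+\Big(2p\sum_{I\in\cD}\sG(\gamma_I)^2\Big)^{1/2}\bigg)\le\e^{-p}.
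\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat two intervals $I'=\{0,\dots,c\}$ and $I''=\{c+1,\dots,n\}$. For $\mathtt x\in S^{c+1}$, let
\[
g(\mathtt x)=\inf_{\mu''\in\prob(S)}\bE_{\mu''}[\varphi(\mathtt x,\cdot)].
\]
Then $g\in\Lip(\gamma_{I'})$. Given $Z_0,\dots,Z_c$, the remaining states form a chain with initial law $P(Z_c,\cdot)$. Therefore
\[
\bE_\mu[\e^\varphi\mid Z_0,\dots,Z_c]\le\e^{g(Z_0,\dots,Z_c)+\sA(\gamma_{I''})}
\qquad\text{and}\qquad
\bE_{\mu'}g\le\bE_{\mu'}\varphi .
\]
It follows that
\[
\log\bE_\mu\e^\varphi\le\sA(\gamma_{I''})+\log\bE_\mu\e^g\le\sA(\gamma_{I''})+\sA(\gamma_{I'})+\bE_{\mu'}\varphi .
\]
For $\theta>0$ we have $\sA(\theta\gamma_I)\le\theta\sK(\gamma_I)+\frac12\theta^2\sG(\gamma_I)^2$. Summing over $I$, applying Markov's inequality to $\e^{\theta\varphi}$ and optimizing in $\theta$ gives \eqref{eq:blocks}.
\end{proof}

The next lemma is proved by the John--Nirenberg argument.

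\begin{lemma}\label{lem:JN}
Let $\gamma$ have at most $n+1$ entries, and suppose that $\sB_n\|\gamma\|_2\le\frac14$. For all $\varphi\in\Lip(\gamma)$ and $\mu,\mu'\in\prob(S)$,
\[
\bE_\mu\,\e^{|\varphi-\bE_{\mu'}\varphi|}\le\frac3{4-\e}<2.35 .
\]
In particular, $\sA(\gamma)\le0.86$.
\end{lemma}

\begin{proof}
Let $L$ be the supremum of the left side over all such $\gamma,\varphi,\mu,\mu'$. We have $1\le L<\infty$, because the oscillation of $\varphi$ is at most $\Delta\sqrt{n+1}\,\|\gamma\|_2$.

Fix one choice and let $W=\varphi-\bE_{\mu'}\varphi$, so that $\bE_\mu|W|\le\frac14$. Put $W_{-1}=0$ and $W_k=\bE_\mu[W\mid Z_0,\dots,Z_k]$ for $k\ge0$. Let $T$ be the first $k$ with $|W_k|>1$, and $T=\infty$ if there is none. Then
\[
\bP_\mu(T<\infty)\le\bE_\mu[|W|;\,T<\infty].
\]

Condition on $Z_0,\dots,Z_k$, on the event $\{T=k\}$, and let $\psi=\varphi(Z_0,\dots,Z_{k-1},\cdot)$. Then
\[
W-W_{k-1}=\psi(Z_k,Z_{k+1},\dots)-\bE_{\mu''}\psi,
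\]
where $\mu''=P(Z_{k-1},\cdot)$ if $k\ge1$, and $\mu''=\mu'$ if $k=0$. The function $\psi$ is among those in the definition of $L$, and $|W_{k-1}|\le1$. By the Markov property, $\bE_\mu[\e^{|W|}\mid Z_0,\dots,Z_k]\le\e L$ on $\{T=k\}$.

On $\{T=\infty\}$ we have $|W|\le1$, hence $\e^{|W|}\le1+(\e-1)|W|$. Altogether,
\[
\bE_\mu\e^{|W|}\le1+(\e-1)\bE_\mu[|W|;\,T=\infty]+(\e L-1)\bP_\mu(T<\infty)\le1+\frac{\e L-1}4 .
\]
Taking the supremum gives $(4-\e)L\le3$.
\end{proof}

The last lemma carries out the dyadic induction. A random translation of the grid allows arbitrary weights.

\begin{lemma}\label{lem:dyadic}
Let $s(I)\ge0$ be given for each nonempty interval $I\subset\{0,\dots,n\}$, and let $r_{c,j}\ge0$ be given for $0\le c<n$ and $j\ge0$. Assume that
\begin{equation}\label{eq:rec}
s(I)^2\le\big(s(I')+r_{c,j}\big)^2+s(I'')^2
\end{equation}
whenever $I$ is split into nonempty consecutive intervals $I'$, $I''$ with $c=\max I'=\min I''-1$ and $|I''|\le2^j$. Then
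\[
s(\{0,\dots,n\})\le\Big(\sum_{k=0}^ns(\{k\})^2\Big)^{1/2}+\sum_{j\ge0}2^{-(j+1)/2}\Big(\sum_{c=0}^{n-1}r_{c,j}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $J$, and let $\zeta$ be uniform on $\{0,\dots,2^J-1\}$. For $j\le J$, let $\cD_j$ be the partition of $\{0,\dots,n\}$ obtained by cutting after each $c\equiv\zeta\pmod{2^j}$. Set $\Sigma_j=(\sum_{I\in\cD_j}s(I)^2)^{1/2}$.

Members of $\cD_j$ have at most $2^j$ points. A member of $\cD_{j+1}$ either belongs to $\cD_j$, or is the union of two members of $\cD_j$ separated at some $c\equiv\zeta+2^j\pmod{2^{j+1}}$. By \eqref{eq:rec} and the triangle inequality in $\ell^2$,
\[
\Sigma_{j+1}\le\Sigma_j+\Big(\sum_{c\,\equiv\,\zeta+2^j\ (\mathrm{mod}\ 2^{j+1})}r_{c,j}^2\Big)^{1/2},\qquad j<J.
\]
Each $c$ occurs in this sum with probability $2^{-(j+1)}$. By Jensen's inequality, $\bE\Sigma_J$ is at most the right side of the asserted bound. The partition $\cD_J$ is trivial with probability at least $1-n2^{-J}$, so $\bE\Sigma_J\ge(1-n2^{-J})\,s(\{0,\dots,n\})$. Now let $J\to\infty$.
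\end{proof}

\subsection{Proofs of the main concentration results}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $\varphi\in\Lip(\gamma)$, $W=\varphi-\bE_\mu\varphi$ and $v=\sB_n\|\gamma\|_2>0$. We claim that
\begin{equation}\label{eq:32}
\log\bE_\mu\e^W\le32v^2 .
\end{equation}
Applied to the multiples of $\varphi$, this gives $\sG_n\le8\sB_n$.

Suppose first that $v\le\frac14$. Comparing power series, $\e^W-1-W\le(4v)^2(\e^{|W|/(4v)}-1)$. Lemma~\ref{lem:JN}, applied to $\varphi/(4v)$, gives $\bE_\mu\e^W\le1+22v^2$.

Suppose next that $v>\frac14$. Going from left to right, close an interval $I$ as soon as $v_I=\sB_n\|\gamma_I\|_2$ exceeds $\frac14$. Lemma~\ref{lem:JN} applies to such an interval with its last point $k$ removed, if any point remains. For the single point $k$ we have $\sA(\gamma_{\{k\}})\le\Delta\gamma_k\le v_I$. Hence, by Lemma~\ref{lem:sub},
\[
\sA(\gamma_I)\le0.86+v_I\le18v_I^2 .
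\]
There may be one final interval that is not closed, and it contributes at most $0.86\le14v^2$. Since $\sum_Iv_I^2\le v^2$, Lemma~\ref{lem:sub} gives $\sA(\gamma)\le32v^2$. This proves \eqref{eq:32}.

Under the initial law $(\mu+\mu')/2$, the standard deviation of $\varphi$ is at least $\frac12|\bE_\mu\varphi-\bE_{\mu'}\varphi|$. Thus $\sK_n\le2\sG_n$. Also $\sV_n(\pi)\le\sG_n$, and $\sB_n\le\sG_n+\sK_n\le3\sG_n$. In the other direction, $|\varphi-\bE_{\mu'}\varphi|$ belongs to $\Lip(\gamma)$, so for every $\pi$
\begin{equation}\label{eq:transfer}
\bE_\mu|\varphi-\bE_{\mu'}\varphi|\le\bE_\pi|\varphi-\bE_{\mu'}\varphi|+\sK(\gamma)\le\sd_\pi(\varphi)+2\sK(\gamma).
\end{equation}
Hence $\sG_n\le8\sB_n\le16\sK_n+8\sV_n(\pi)$.

Finally, let $m=\lfloor n/p\rfloor$. Since $p(m+1)\ge n+1$, we can partition $\{0,\dots,n\}$ into at most $p$ intervals of at most $m+1$ points. For this partition,
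\[
\sum_I\sK(\gamma_I)\le\sB_m\sqrt p\,\|\gamma\|_2,\qquad
\sum_I\sG(\gamma_I)^2\le64\,\sB_m^2\|\gamma\|_2^2 .
\]
As $1+8\sqrt2<13$, inequality \eqref{eq:local} follows from \eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $I,I',I'',c,j$ be as in Lemma~\ref{lem:dyadic}, and let $\psi\in\Lip(\gamma_I)$. For $\mathtt x\in S^{|I'|}$ and $w\in S$, put
\[
h(\mathtt x,w)=\bE_w[\psi(\mathtt x,Z_1,\dots,Z_{|I''|})].
\]
Then $h(\cdot,w)\in\Lip(\gamma_{I'})$ for every $w$, and the couplings give
\begin{equation}\label{eq:R}
|h(\mathtt x,w)-h(\mathtt x,w')|\le R_{c,j}(w,w')\coloneqq\sum_{k=1}^{2^j\wedge(n-c)}\gamma_{c+k}\,u_k(w,w').
\end{equation}
Index the arguments of $\psi$ by $I$, and write $Z_{I'}=(Z_k)_{k\in I'}$. Whatever the initial law, $\bE[\psi\mid Z_{I'}]=h(Z_{I'},Z_c)$.

\smallskip
\emph{Part} (a). Take $s(I)=\sG(\gamma_I)$ and $r_{c,j}=\frac12\sup R_{c,j}$. The function
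\[
g=\tfrac12\Big(\sup_wh(\cdot,w)+\inf_wh(\cdot,w)\Big)
\]
belongs to $\Lip(\gamma_{I'})$, and $|h-g|\le r_{c,j}$ by \eqref{eq:R}. So $\tau(h(Z_{I'},Z_c))\le s(I')+r_{c,j}$. Conditionally on $Z_{I'}$, the variable $\psi-h(Z_{I'},Z_c)$ is centered and has $\tau\le s(I'')$. Multiplying the two bounds on exponential moments gives \eqref{eq:rec}. Since $s(\{k\})\le\frac12\Delta\gamma_k$ and $r_{c,j}\le\frac12\|\gamma\|_\infty\sup U_j$, Lemma~\ref{lem:dyadic} proves (a).

\smallskip
\emph{Part} (b). Fix $\pi_{-1}\in\prob(S)$, and let $\pi_c=\pi_{-1}P^{c+1}$. Call a bounded Borel function $v$ on $S$ \emph{admissible} for $I$ if
\[
\sd_{P(z,\cdot)}(\psi)\le v(z)\qquad\text{for all }z\in S\text{ and all }\psi\in\Lip(\gamma_I).
\]
Let $s(I)$ be the infimum of $\|v\|_{L^2(\pi_{a-1})}$ over admissible $v$, where $a=\min I$. Again $s(\{k\})\le\frac12\Delta\gamma_k$.

This time let $g=\int h(\cdot,w)\,\dd\pi_c(w)$, which belongs to $\Lip(\gamma_{I'})$. By \eqref{eq:R},
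\[
|h(\mathtt x,w)-g(\mathtt x)|\le r(w)\coloneqq\int R_{c,j}(w,w')\,\dd\pi_c(w').
\]
Let $v'$ and $v''$ be admissible for $I'$ and $I''$, and let $Q=P^{|I'|}$. Under the initial law $P(z,\cdot)$, the state $Z_c$ has law $Q(z,\cdot)$. The variance of $\psi$ is the variance of $h(Z_{I'},Z_c)$ plus the mean conditional variance given $Z_{I'}$. Therefore the function $v\ge0$ defined by
\[
v^2=\Big(v'+\sqrt{Q(r^2)}\Big)^2+Q\big((v'')^2\big)
\]
is admissible for $I$. Integrate against $\pi_{a-1}$, using $\pi_{a-1}Q=\pi_c$ and the inequalities of Minkowski and Jensen. This gives \eqref{eq:rec} with $r_{c,j}=\|R_{c,j}\|_{L^2(\pi_c\otimes\pi_c)}$.

By Cauchy--Schwarz, $R_{c,j}^2\le U_j\sum_{k=1}^{2^j\wedge(n-c)}\gamma_{c+k}^2u_k$. Hence, pointwise on $S^2$,
\[
\sum_{c=0}^{n-1}R_{c,j}^2\le\|\gamma\|_2^2\,U_j^2 .
\]
Suppose that $\pi\in\prob(S)$ and $\beta\ge1$ satisfy $\pi_c\le\beta\pi$ for $0\le c<n$. Then Lemma~\ref{lem:dyadic} yields, for every $\varphi\in\Lip(\gamma)$,
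\[
\inf_{\mu\in\prob(S)}\sd_\mu(\varphi)\le s(\{0,\dots,n\})\le\big(\tfrac12\Delta+\beta\,\Theta_n(\pi)\big)\|\gamma\|_2 .
\]
If $\pi$ is invariant, take $\pi_{-1}=\pi$ and $\beta=1$. In general, fix $z\in S$, take
\[
\pi_{-1}=\frac1N\sum_{i=0}^{N-1}P^i(z,\cdot),\qquad
\pi=\frac1{N+n}\sum_{i=0}^{N+n-1}P^i(z,\cdot),\qquad\beta=1+\frac nN,
\]
and let $N\to\infty$. In both cases $\inf_\mu\sd_\mu(\varphi)\le(\frac12\Delta+\Theta_n^*)\|\gamma\|_2$. Since \eqref{eq:transfer} holds for every reference law, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
The skew chain is the Markov chain on $S=\cG\times M$ that moves from $(f,x)$ to $(F,f(x))$, with $F$ of law $\nu$. Its initial law is that of $(F_1,x)$, and $\Delta=|\cG|_\varrho+D$. Couple two copies by using the same new maps. Then $u_0\le\Delta$, and
\begin{equation}\label{eq:uRDS}
u_k\big((f,x),(g,y)\big)=\delta_{k-1}\big(f(x),g(y)\big),\qquad k\ge1 .
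\end{equation}
Thus $\Theta_n\le\Lambda_n$, and Theorem~\ref{thm:2}(a) gives $\sG(\gamma)\le\frac12b_n\|\gamma\|_\infty\sqrt{n+1}$. The Chernoff bound yields \eqref{eq:A1}.

Let $m=\lfloor n/p\rfloor$, and partition $\{0,\dots,n\}$ into at most $p$ intervals of at most $m+1$ points. On each of them, $\sG(\gamma_I)\le\frac12b_m\|\gamma\|_\infty\sqrt{|I|}$. By \eqref{eq:Ku} and Lemma~\ref{lem:elem}(b),
\[
\sK(\gamma_I)\le\|\gamma\|_\infty(\Delta+\lambda_{|I|-1})\le b_m\|\gamma\|_\infty\sqrt{|I|}.
\]
The threshold in \eqref{eq:blocks} is therefore at most $(1+2^{-1/2})\,b_m\|\gamma\|_\infty\sqrt{p(n+1)}$. This proves \eqref{eq:A2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By \eqref{eq:Ku}, \eqref{eq:uRDS} and $D\le\kappa_n$,
\[
\sK_n\le(\Delta^2+\kappa_n^2)^{1/2}\le|\cG|_\varrho+\sqrt2\,\kappa_n .
\]
If $\eta$ is the image of $\pi\in\prob(S)$ under $(f,x)\mapsto f(x)$, then $\Theta_n(\pi)\le\Lambda_n(\eta)$. If $\eta$ is stationary, then $\pi=\nu\otimes\eta$ is invariant and has image $\eta$. With either choice of $\Lambda^*_n$, Theorem~\ref{thm:2}(b) gives, for all $n\ge0$,
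\[
\sB_n\le\tfrac52|\cG|_\varrho+\big(2\sqrt2+\tfrac12\big)\kappa_n+\Lambda_n^*\le\tfrac{10}3\sigma_n .
\]
Both inequalities follow from Theorem~\ref{thm:1}, since $2(80/3)^2<1500$ and $130/3<44$.
\end{proof}

The proofs allow any initial law in place of $x$. In \eqref{eq:A2} and in the second inequality of \eqref{eq:B}, the mean may also be taken under a different initial law, for instance a stationary one.

\section{Applications of concentration inequalities}\label{sec:appl}

\subsection{Weakly contracting on average RDSs}

Following \cite{Sal}, an RDS is \emph{weakly contracting on average} if $\lambda_\nu=\sup_n\lambda_n<\infty$. Theorem~\ref{thm:B} and \eqref{eq:sigma} give the following.

\begin{corollary}\label{cor:weak}
If $\lambda_\nu<\infty$, then for all $n$, $\gamma\ne0$, $\varphi\in\Lip(\gamma)$, $x\in M$ and $t>0$,
\[
\bP(W^x_\varphi>t)\le\exp\bigg(-\frac{t^2}{1500\,\big(|\cG|_\varrho+6\sqrt{D\lambda_\nu}\big)^2\,\|\gamma\|_2^2}\bigg).
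\]
\end{corollary}

The variance proxy is linear in $\lambda_\nu$, and this order is optimal. Indeed, apply Theorem~\ref{thm:C} with $a_k=(1-1/L)^k$, where $L\ge2$. Then $\lambda_\nu\le L$, while $H_n$ is of order $\sqrt L$ for $n\ge L$.

The weighted inequality \cite[Theorem 2]{Sal} gives a proxy $O(\|\gamma\|_2^2)$, uniformly in $n$, when $\sum_k\sup_{x,y}\delta_k(x,y)<\infty$. That assumption is strictly stronger than $\lambda_\nu<\infty$.

\begin{example}
Let $M=\bZ\cup\{\infty\}$, with $d(i,j)=2^{-|i|}+2^{-|j|}$ for $i\ne j$. Choose the maps $i\mapsto i+1$ and $i\mapsto i+2$ with equal probability. An orbit visits each integer at most once, so $\lambda_\nu\le6$. On the other hand,
\[
\sup_x\delta_k(x,\infty)\ge\sup_x\bP(X_k^x=0)=2^{-k}\binom k{\lfloor k/2\rfloor},
\]
which is of order $k^{-1/2}$.
\end{example}

\subsection{Slowly synchronizing RDSs}\label{sec:slow}

Here we take $\|\gamma\|_\infty\le1/(n+1)$. This covers Birkhoff averages of $1$-Lipschitz functions, and the Kantorovich distance from the empirical measure of $X_0^x,\dots,X_n^x$ to a fixed measure. For such observables, the right side of \eqref{eq:Sal} tends to zero only if $\lambda_n=o(\sqrt n)$, and is exponentially small only if $\lambda_n$ is bounded (when $\|\gamma\|_\infty$ is of order $1/n$).

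\begin{corollary}\label{cor:slow}
Let $t>0$, and let $m\ge0$ be an integer with $3b_m\le t\sqrt{m+1}$. For all $n$, all $x\in M$, and all $\varphi\in\Lip(\gamma)$ with $\|\gamma\|_\infty\le1/(n+1)$,
\[
\bP(W^x_\varphi>t)\le\exp\Big(1-\frac{n+1}{m+1}\Big).
\]
Such an $m$ exists for every $t>0$ if $\lambda_k=o(k)$. This is the case if $M$ is compact and $d(X_k^x,X_k^y)\to0$ in probability for all $x,y\in M$.
\end{corollary}

\begin{proof}
We may assume $n>m$. Let $p=\lceil(n+1)/(m+1)\rceil$. Then $\lfloor n/p\rfloor\le m$ and $p\le2(n+1)/(m+1)$. The threshold in \eqref{eq:A2} is at most $2\sqrt2\,b_m/\sqrt{m+1}\le t$, which gives the bound.

If $\lambda_k\le C_\varepsilon+\varepsilon(k+1)$ for all $k$, then $\Lambda_m\le3C_\varepsilon+5\varepsilon\sqrt{m+1}$ by Lemma~\ref{lem:elem}(a). So $\lambda_k=o(k)$ implies $b_m=o(\sqrt m)$.

Finally, let $M$ be compact. The two-point motion is a Feller chain on $M^2$. Choose $(x_n,y_n)$ attaining $\lambda_n$, and let $\pi_n$ be the average of the laws of $(X_k^{x_n},X_k^{y_n})$ over $0\le k\le n$. Every weak limit point $\pi$ of $(\pi_n)$ is invariant, so $\int d\,\dd\pi=\int\delta_k\,\dd\pi$ for all $k$. The right side tends to $0$ by dominated convergence. Hence $\lambda_n/(n+1)=\int d\,\dd\pi_n\to0$.
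\end{proof}

For example, suppose that $\sup_{x,y}\delta_k(x,y)\le a(k+1)^{-\alpha}$ with $\alpha>0$. By \eqref{eq:H} and Corollary~\ref{cor:slow}, for $0<t\le\frac12$,
\[
\bP(W^x_\varphi>t)\le\e^{1-cnJ_\alpha(t)},\qquad
J_\alpha(t)=\begin{cases}t^2&\text{if }\alpha>\frac12,\\ t^2/\log^2(1/t)&\text{if }\alpha=\frac12,\\ t^{1/\alpha}&\text{if }\alpha<\frac12,\end{cases}
\]
where $c>0$ depends only on $a$, $\alpha$ and $|\cG|_\varrho$. For small $t$ with $nJ_\alpha(t)\ge1$, the order $nJ_\alpha(t)$ is optimal in this class of systems. To see this, apply Theorem~\ref{thm:C} with $p=\lceil KnJ_\alpha(t)\rceil$ for a large constant $K$, and divide the observable by $n+1$.

\subsection{Synchronization on several closed sets}

Let $\cI_1,\dots,\cI_\ell$ be nonempty disjoint closed sets, such that every $f\in\cG$ maps each of them into one of them. We may replace $M$ by their union. Define $\lambda_n^{\mathrm{loc}}$, $\kappa_n^{\mathrm{loc}}$ and $\Lambda_n^{\mathrm{loc}}$ as before, using only pairs $x,y$ that lie in a common $\cI_i$. In \cite[Theorem 1]{Sal}, inequality \eqref{eq:Sal} is stated with $\lambda_n^{\mathrm{loc}}$ in place of $\lambda_n$. That statement needs an additional hypothesis.

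\begin{example}
Let $M=\{-1,0,1\}\subset\bR$, and let the $\cI_i$ be the singletons. Choose with equal probability the two maps that fix $-1$ and $1$ and send $0$ to $\pm1$. Then $\lambda_n^{\mathrm{loc}}=0$, and $|\cG|_\varrho=2$ in the uniform metric. The average $\frac1n\sum_{k=1}^nX_k^0$ equals $\pm1$ with equal probability. It exceeds its mean by more than $\frac12$ with probability $\frac12$, whereas the stated bound is $\e^{-n/192}$.
\end{example}

The labels of the sets visited by an orbit form a Markov chain on $\{1,\dots,\ell\}$, and the fluctuations of this chain must enter the bound.

\begin{theorem}\label{thm:pieces}
Assume that the chain of labels is irreducible, with period $q$. Let $\vartheta<\infty$ be the largest expected meeting time of two independent copies of it that start in the same cyclic class. Then both inequalities in \eqref{eq:B} hold with
\[
\sigma_n=q\Big(3(|\cG|_\varrho+D)\sqrt{1+\vartheta}+\kappa_n^{\mathrm{loc}}+\Lambda_n^{\mathrm{loc}}\Big).
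\]
\end{theorem}

By restricting to a communicating class, this covers every initial point whose label is recurrent.

\begin{proof}
Let first $q=1$, and put $\Delta=|\cG|_\varrho+D$. Start two skew chains at $(f,x)$ and $(g,y)$, so that $X_1=f(x)$ and $X_1'=g(y)$. Use independent maps until the first time $1+T\ge1$ at which the labels agree, and the same maps afterwards. Then $\bE T\le\vartheta$, and
\[
u_k\le\Delta\,\bP(T\ge k)+\bE\big[\delta_{k-1-T}(X_{1+T},X'_{1+T});\,T<k\big].
\]
Minkowski's inequality gives $(\sum_{k\le n}u_k^2)^{1/2}\le\Delta\sqrt{1+\vartheta}+\kappa_n^{\mathrm{loc}}$. Also $U_j\le\Delta\,(2^j\wedge(1+\vartheta))+\lambda^{\mathrm{loc}}_{(2^j-1)\wedge n}$, so Lemma~\ref{lem:elem}(a) gives $\Theta_n\le5\Delta\sqrt{1+\vartheta}+\Lambda_n^{\mathrm{loc}}$. By \eqref{eq:Ku} and Theorem~\ref{thm:2}(b), $\sB_n\le\frac{10}3\sigma_n$. We conclude as in the proof of Theorem~\ref{thm:B}.

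For general $q$, let $M_c$, $c\in\bZ/q\bZ$, be the union of the sets in the $c$-th cyclic class. The action of $f\in\cG$ on labels is locally constant in $f$, so it occurs with positive probability. Hence every $f\in\cG$ maps $M_c$ into $M_{c+1}$. Run $q$ independent skew chains, one in each class, and list them at each time according to the class they occupy. This is a Markov chain on $\prod_c(\cG\times M_c)$, which we equip with the sum metric. Coupling the components as above multiplies the bounds on the diameter, on $\sK_n$ and on $\Theta_n$ by $q$. If $x\in M_c$, then $Y_k^x$ is realized as component $c+k$ at time $k$. So $\varphi$ lifts to an observable of the product chain with the same $\gamma$, and the same argument applies.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{RDSs on a sequence space}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Let $M$ be the set of sequences $x=(x_1,x_2,\dots)$ with entries $\pm1$. Put $d(x,y)=a_{l-1}$ if $l$ is the first index at which $x$ and $y$ differ. This is an ultrametric inducing the product topology. Choose the two maps $x\mapsto(\pm1,x_1,x_2,\dots)$ with equal probability, and let $\varrho$ be the uniform metric. Then
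\[
X_k^x=(\xi_k,\dots,\xi_1,x_1,x_2,\dots),
\]
where the $\xi_i$ are independent symmetric signs. So $\sup\delta_k=a_k$ and $|\cG|_\varrho=D=a_0$.

Let $m=\lfloor n/p\rfloor\ge1$ and $N=\lceil m/2\rceil$. Put $c_l=a_{l-1}-a_l$ for $1\le l<N$, and $c_N=a_{N-1}$. With $\sgn0=0$, define
\[
h(x)=\frac12\sum_{l=1}^Nc_l\,\sgn(x_1+\dots+x_l),\qquad V=\sum_{k=N}^mh(X_k^x).
\]
Since $\sum_{i=l}^Nc_i=a_{l-1}$, the function $h$ is $1$-Lipschitz. The variable $V$ is an odd function of $(\xi_1,\dots,\xi_m)$ and does not depend on $x$.

The second and fourth moments give $\bE|\xi_1+\dots+\xi_l|\ge\sqrt{l/3}$. Summation by parts gives
\[
\sum_{l=1}^Nc_l\sqrt l=\sum_{l=1}^Na_{l-1}\big(\sqrt l-\sqrt{l-1}\big)\ge\frac{H_{N-1}}2\ge\frac{H_m}6,
\]
because the terms of $H_m$ are nonincreasing and $m+1\le3N$. As $V$ has at least $m/2$ terms,
\[
\bE[V(\xi_1+\dots+\xi_m)]\ge\frac m4\sum_{l=1}^Nc_l\,\bE|\xi_1+\dots+\xi_l|\ge\frac{mH_m}{24\sqrt3}.
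\]
By Cauchy--Schwarz, $(\bE V^2)^{1/2}\ge\sqrt m\,H_m/42$.

On the other hand, $b_m\le5H_m$ by \eqref{eq:H}. Integrating \eqref{eq:A1} for $\pm V$ gives $\bE V^4\le C_0m^2H_m^4$, with $C_0$ universal. The Paley--Zygmund inequality for $V^2$ and the symmetry of $V$ now give a universal $C$ such that
\[
\bP\big(V\ge\sqrt m\,H_m/84\big)\ge\e^{-C}.
\]

Take the observable $\varphi=\sum_{i=0}^{p-1}\sum_{k=N}^mh(X^x_{im+k})$. Its times are distinct and at most $n$, so it belongs to $\Lip(1,\dots,1)$. It is a sum of $p$ independent copies of $V$, and has mean zero. With probability at least $\e^{-Cp}$ it is at least $p\sqrt m\,H_m/84$. Since $pm\ge n/2$, this is at least $H_m\sqrt{pn}/120$.
\end{proof}

\subsection{Increasing maps of the interval}

For monotone systems, Theorem~\ref{thm:B} leads to an exact criterion. Here $\sG_n$ refers to the skew chain.

\begin{proposition}
Let $M=[0,1]$ with its usual metric, and suppose that every $f\in\cG$ is nondecreasing. Then Gaussian concentration holds uniformly in $n$ and in the initial law, that is, $\sup_n\sG_n<\infty$, if and only if
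\[
\sum_{k\ge0}\big(\bE[X_k^1-X_k^0]\big)^2<\infty .
\]
\end{proposition}

\begin{proof}
Let $a_k=\bE[X_k^1-X_k^0]$. By monotonicity, $\sup\delta_k=a_k$ and $\kappa_n^2=\sum_{k\le n}a_k^2$. The observables $\sum_k\gamma_kX_k$ show that $\sK_n\ge\kappa_n$. So the condition is necessary, by Theorem~\ref{thm:1}.

Assume that it holds, and let $\eta$ be a stationary measure, which exists by compactness. The proof of Theorem~\ref{thm:B} gives $\sG_n\le\frac{80}3\sigma_n$, so it suffices to bound $\Lambda_n(\eta)$. If $\eta$ is a point mass, then $\Lambda_n(\eta)=0$.

Otherwise we use the splitting argument of Dubins and Freedman \cite{DuF}. Choose $z$ strictly between two points of the support of $\eta$. Since $a_k\to0$, both $X_k^0$ and $X_k^1$ converge in law to $\eta$. For some $N$, therefore, the events $\{X_N^1<z\}$ and $\{X_N^0>z\}$ have positive probability. Hence the numbers
\[
q_k=\sup_t\bP(X_k^0\le t<X_k^1)
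\]
satisfy $q_N<1$. Condition on $g=F_{k+N}\circ\dots\circ F_{k+1}$. The event $\{g(X_k^0)\le t<g(X_k^1)\}$ is empty unless $g(0)\le t<g(1)$. In that case it equals $\{X_k^0\le t'<X_k^1\}$, with $t'=\max\{y:g(y)\le t\}$. Thus $q_{k+N}\le q_kq_N$. Integrating in $t$ gives $a_k\le q_k$. So $\sum_ka_k<\infty$, and $\Lambda_n(\eta)\le\Lambda_n$ is bounded.
\end{proof}

\appendix
\section{}

\begin{lema}\label{lem:elem}
For every $n\ge0$ the following hold.
\begin{enumerate}
\item[(a)] $\sum_{j\ge0}2^{-(j+1)/2}(2^j\wedge L)\le5\sqrt L$ for every $L\ge1$.
\item[(b)] $\lambda_n/\sqrt{n+1}\le\Lambda_n\le\min\{(1+\sqrt2)\lambda_n,\,5\sqrt{D\lambda_n}\}$ and $D\le\kappa_n\le\sqrt{D\lambda_n}$.
\item[(c)] $\Lambda_n(\eta)\le\min\{\Lambda_n,\,(1+\sqrt2)\kappa_n\sqrt{2+\log_2(n+1)}\}$ for every $\eta\in\prob(M)$.
\item[(d)] If $\sup\delta_k\le a_k$ with $(a_k)$ nonincreasing, then $\kappa_n\le H_n$ and $\Lambda_n\le(1+\sqrt2)H_n$.
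\end{enumerate}
\end{lema}

\begin{proof}
We use the identity
\begin{equation}\label{eq:geom}
\sum_{j\ge i}2^{-(j+1)/2}=(1+\sqrt2)\,2^{-i/2}.
\end{equation}

(a) The terms with $2^j\le L$ and those with $2^j>L$ form two geometric sums. Each is at most $(1+\sqrt2)\sqrt L$.

(b) For the lower bound on $\Lambda_n$, keep the terms with $2^j\ge n+1$. The first of them has $2^j<2(n+1)$, and \eqref{eq:geom} applies. For the upper bounds, use $\lambda_{(2^j-1)\wedge n}\le(2^jD)\wedge\lambda_n$, together with \eqref{eq:geom} and (a). The bounds on $\kappa_n$ follow from $\delta_0=d$ and $\delta_k\le D$.

(c) The first bound is clear. Let $E_0=\{0\}$, and $E_i=\{k\le n:2^{i-1}\le k<2^i\}$ for $i\ge1$. At most $2+\log_2(n+1)$ of these sets are nonempty. Put $w_i=(\sum_{k\in E_i}\|\delta_k\|^2_{L^2(\eta\otimes\eta)})^{1/2}$. Then $\sum_iw_i^2\le\kappa_n^2$, and $\|\sum_{k\in E_i}\delta_k\|_{L^2(\eta\otimes\eta)}\le2^{i/2}w_i$. By \eqref{eq:geom}, $\Lambda_n(\eta)\le(1+\sqrt2)\sum_iw_i$. Now apply Cauchy--Schwarz.

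(d) Monotonicity gives $a_k\sqrt{k+1}\le H_n$ for $k\le n$, so $\sum_{k\le n}a_k^2\le H_n^2$. Finally, by \eqref{eq:geom},
\[
\Lambda_n\le\sum_{k=0}^na_k\sum_{j:\,2^j\ge k+1}2^{-(j+1)/2}\le(1+\sqrt2)H_n .\qedhere
\]
\end{proof}

\end{document}
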